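# Worst-Case Robust Amplify-and-Forward MIMO Relaying: When Saddle Points Exist and When Eigenmode Transmission Is Optimal

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study worst-case mutual information (MI) and mean square error (MSE) precoding at an amplify-and-forward (AF) multiple-input multiple-output (MIMO) relay whose outgoing channel is known up to a spectral norm error. Shen, Wang, Levy and Zhao stated that both problems always have a saddle point, given by water-filling over the channel eigenmodes. We show that both statements are false and that the resulting MI loss is unbounded. We then prove the saddle point property under either of two conditions, one on each hop. Each condition is necessary and sufficient if the other hop and the relay power are left arbitrary. For two usable modes, we prove that eigenmode transmission is optimal with or without a saddle point, and that this extends to every unitarily invariant error norm. The limit of two modes is exact: at high relay power the usual ordered pairing of eigenmodes can fail with three modes, and every pairing can fail with four or more. Finally, for any number of modes, a convex power allocation over the eigenmodes is asymptotically within a factor 3/2 in power of the optimal precoder as the relay power grows.**

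***Index Terms*— MIMO relaying, worst-case robust design, saddle point, eigenmode transmission, imperfect channel state information (CSI).**

## I. Introduction

An AF relay extends a wireless link by applying a matrix to its received signal and retransmitting the result. With perfect CSI, the best matrix maps the eigenmodes of the first hop to those of the second in order of strength. This holds for the MI [1], the MSE [2] and a broad class of other objectives [3]. Only a power allocation then remains to be found.

In practice the relay knows its outgoing channel inexactly, and a worst-case design guards against all errors in a norm ball. For point-to-point links with spectral norm errors, Sun, Koksal and Shroff [4] proved the saddle point conjecture of Loyka and Charalambous [5]. They also observed that the worst error in the nuclear norm need not be diagonal. Unitarily invariant uncertainty sets were treated in [6] for the received signal-to-noise ratio (SNR).

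The closest work is that of Shen, Wang, Levy and Zhao [7]. Their Theorems 1 and 2 assert that the relay MI and MSE problems always have a channel-diagonalizing saddle point. Later papers report diagonalizing structures for energy efficiency [8], for general matrix-monotonic objectives [9], and for equalizers fixed before the error is known [10], [11]. We do not use or reassess those later results. To our knowledge, the theorems of [7] have not been questioned.

Both proofs in [7] rest on Lemma 2 of that paper, which says that a decreasing Schur-convex function reverses weak majorization. The lemma is false: $(2,2)$ is weakly majorized by $(3,1)$, but $1/2+1/2<1/3+1$. The conclusions fail as well, because an error can rotate a weak stream into a strong one and do more harm than any shrinkage of the singular values. The question raised in [7], whether the robust relay should diagonalize the channel, is therefore open again.

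In this paper we answer it for both metrics. Theorem 1 gives two sharp conditions for a saddle point. Theorem 2 solves the two-mode problem, and its structural part covers all unitarily invariant norms. Theorem 3 shows that this structure does not extend beyond two modes. Theorem 4 bounds the cost of keeping it at high relay power.

Section II sets up the problem. Section III treats saddle points, and Section IV treats optimal precoding in their absence. Section V gives numerical counterexamples, and Section VI concludes.

*Notation:* $|A|$ is the determinant, $\|A\|_F$ the Frobenius norm, and $\succeq$ the positive semidefinite order. Eigenvalues $\lambda_i$ and singular values are listed in decreasing order. The vectors $e_i$ form the standard basis, and $A\oplus0$ is $A$ padded with zeros. A contraction has spectral norm at most one.

## II. System Model and Problem Formulation

### A. Signal Model

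As in [7], the source, relay and destination have $N_s$, $N_r$ and $N_d$ antennas, and there is no direct link. The destination receives

$$y_d=H_{rd}F(H_{sr}s+n_r)+n_d .$$

The vectors $s$, $n_r$ and $n_d$ are independent and Gaussian, with covariances $(P_s/N_s)I$, $\sigma_r^2I$ and $\sigma_d^2I$. The relay power is at most $P_r$. The destination knows the channels and uses the Wiener filter. With $\gamma=P_s/(N_s\sigma_r^2)$, write

$$\gamma H_{sr}H_{sr}^H=U_{sr}SU_{sr}^H,\qquad S=\mathrm{diag}(s_i),\qquad T=S(I+S)^{-1}=\mathrm{diag}(t_i).$$

### B. Imperfect CSI Model

The relay knows $H_{sr}$ and an estimate $\hat H_{rd}=\hat U\Sigma\hat V^H$ with singular values $h_i$. Put $H=\hat U^HH_{rd}\hat V=\Sigma+\Delta$. We call $H$ *admissible* if $\|\Delta\|\le\epsilon$, where $\epsilon>0$. The norm is the spectral norm unless another unitarily invariant norm is specified.

Let $r$ count the $h_i$ that exceed $\epsilon$. For the other norms, let $r$ count the nonzero $h_i$. The number of *usable modes* is $n=\min\{r,\mathrm{rank}\,S\}$, and we assume $n\ge1$.

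### C. Problem Formulation

Set $X=(\sigma_r/\sigma_d)\hat V^HFU_{sr}(I+S)^{1/2}$. The power constraint becomes $\|X\|_F^2\le P:=P_r/\sigma_d^2$. After normalization the destination sees $HXy$ in unit white noise, where $y$ is the whitened relay input. Its error covariance for $y$ is

$$E=(I+K)^{-1},\qquad K=X^HH^HHX .$$

The normalized source equals $By$ plus an independent term with covariance $C=(I+\gamma H_{sr}^HH_{sr})^{-1}$, where $B=\sqrt\gamma H_{sr}^HU_{sr}(I+S)^{-1/2}$. The end-to-end error covariance is thus $C+BEB^H$. Since $B^HB=T$ and $B^HC^{-1}B=S$,

$$\begin{aligned}\mathrm{MI}&=\tfrac12\log_2|I+S|-\tfrac{J}{2\ln2},& J&=\ln|I+S^{1/2}ES^{1/2}|,\\ \mathrm{MSE}&=\tfrac{P_s}{N_s}(N_s-\mathrm{tr}\,T+J),& J&=\mathrm{tr}(TE).\end{aligned}\tag{1}$$

To treat the two costs together, let $W=\mathrm{diag}(w_i)$ denote $S$ for the MI and $T$ for the MSE. Both costs are nonincreasing and convex in $K$. For the MI this follows from

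$$J=\int_0^1\mathrm{tr}\big(S(I+\tau S+K)^{-1}\big)\,d\tau .\tag{2}$$

The robust problems (10) and (11) of [7] are both of the form

$$J^*=\min_{\|X\|_F^2\le P}\bar J(X),\qquad \bar J(X)=\max_{H\text{ admissible}}J(X,H).\tag{3}$$

*Lemma 1:* Let the norm be unitarily invariant. For every $X$ there is an $n\times n$ matrix $Y$ with $\|Y\|_F\le\|X\|_F$ and $\bar J(Y\oplus0)\le\bar J(X)$. If $Y$ is $m\times m$ with $m\le n$, then $\bar J(Y\oplus0)$ equals, up to a constant, the worst-case cost of $Y$ in the system formed by the leading $m\times m$ blocks.

*Proof:* See Appendix II. ■

From now on all matrices are $n\times n$. An *eigenmode precoder* has at most one nonzero entry in each row and column of $X$. It is *ordered* if $X$ is diagonal, which is the structure proposed in [7].

For the spectral norm, put $g_i=h_i-\epsilon>0$ and $G=\mathrm{diag}(g_i)$. For a known channel, a diagonalizing precoder is optimal [1], [2], and its cost is nonincreasing in each singular value. By Weyl's inequality, the $i$th singular value of an admissible $H$ is at least $g_i$. Hence, as found in [7, Propositions 1 and 2],

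$$J_0:=\max_H\min_XJ(X,H)=\min_XJ(X,G).$$

A saddle point exists if and only if $J^*=J_0$.

By strict convexity, $J(\mathrm{diag}(\sqrt{p_i}),G)$ has a unique minimizing power allocation. Call the resulting water-filling precoder $X^w$. With $k_i=p_ig_i^2$, its active modes satisfy

$$\frac{s_ig_i^2}{(1+k_i)(1+s_i+k_i)}=\nu\quad\text{(MI)},\qquad\frac{t_ig_i^2}{(1+k_i)^2}=\nu\quad\text{(MSE)}\tag{4}$$

for a common $\nu>0$. They are the modes with $t_ig_i^2>\nu$, say $1,\dots,m$. The claim of [7] is that $(X^w,G)$ is always a saddle point.

One family of errors will recur. Let $U$ rotate coordinates $i,j$ by an angle $\theta$, take $H=\Sigma-\epsilon U$, and put $z=\epsilon(1-\cos\theta)\in[0,2\epsilon]$. The $(i,j)$ block of $A=H^HH$ then has

$$A_{ii}=g_i^2+2h_iz,\qquad A_{jj}=g_j^2+2h_jz,\qquad\text{determinant }\big(g_ig_j+(h_i+h_j)z\big)^2.\tag{5}$$

## III. Saddle Points for the Worst-Case MI and MSE Problems

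We first identify an obstruction at high relay power. For invertible $X$, define

$$M=X^{-H}WX^{-1},\qquad\Psi(X)=\max_{H\text{ admissible}}\mathrm{tr}\big(M(H^HH)^{-1}\big).$$

Put $\Psi(X)=\infty$ for singular $X$. Note that $\bar J(X)\le\Psi(X)$.

*Lemma 2:* Let $\mathcal C$ be a closed cone of precoders containing $I$. As $P\to\infty$, $P$ times the optimal value of (3) over $\mathcal C$ tends to $\kappa(\mathcal C)=\min_{X\in\mathcal C}\|X\|_F^2\Psi(X)$, and this minimum is attained. Moreover, for invertible $X$ and $\mu_i=\lambda_i(M)$,

$$\|X\|_F^2\ge\sum_iw_i/\mu_i .\tag{6}$$

We write $\kappa$ when $\mathcal C$ consists of all matrices.

*Proposition 1:* If some pair $i<j$ satisfies

$$\sqrt{w_i}\,(\epsilon h_i-h_j^2)+\sqrt{w_j}\,(\epsilon h_j-h_i^2)>0,\tag{7}$$

then there is no saddle point for any sufficiently large $P$.

Both statements are proved in Appendix III. The main result of this section follows.

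*Theorem 1:* For either metric, $(X^w,G)$ is a saddle point if

$$\text{(a)}\ \ \epsilon h_1\le h_m^2\qquad\text{or}\qquad\text{(b)}\ \ w_1\le4w_m,$$

where $m$ is the number of active modes. Among systems with $n$ usable modes, these conditions are sharp:

1. A given second hop and radius admit a saddle point for all first hops and all $P$ if and only if $\epsilon h_1\le h_n^2$.
2. A given first hop admits a saddle point for all second hops, all radii and all $P$ if and only if $w_1\le4w_n$.

*Proof:* Write $X=X^w$. For sufficiency we must show $J(X,H)\le J(X,G)$ for every admissible $H$. By Lemma 1 we may take $m=n$.

*Condition (a).* We use a standard completion of the square, as in [12]. For $0<\tau<1$, expanding $(\sqrt\tau\Sigma+\Delta/\sqrt\tau)^H(\sqrt\tau\Sigma+\Delta/\sqrt\tau)\succeq0$ gives

$$H^HH\succeq(1-\tau)(\Sigma^2-\epsilon^2I/\tau).$$

For $\tau=\epsilon/h_i$, the right side is $(g_i/h_i)(\Sigma^2-\epsilon h_iI)$. This diagonal matrix is positive semidefinite by (a), and its $i$th entry is $g_i^2$. Therefore $E_{ii}\le1/(1+k_i)$ for each $i$. Summing proves the MSE claim, and Hadamard's inequality proves the MI claim.

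*Condition (b).* We bound $E$ by the error covariance of a suboptimal receiver. Let

$$D=(GX)^{-1},\qquad G'=G(I+D^2),\qquad N=G'^{-1/2}(H+GD^2)G'^{-1/2}.$$

Since $H+H^H\succeq2G$, we have $N+N^H\succeq2I$. In particular $HX+D=G'^{1/2}NG'^{1/2}X$ is invertible. The receiver $\Gamma=(HX+D)^{-1}$ satisfies $I-\Gamma HX=\Gamma D$, so $E\preceq\Gamma(I+D^2)\Gamma^H$.

Define

$$b_i=\frac1{g_i},\qquad y_i=\frac{1+k_i}{w_ig_i},\qquad B=\mathrm{diag}(b_i),\qquad Y=\mathrm{diag}(y_i),\qquad\Omega=NYN^H.$$

The bound on $E$ then reads $W^{1/2}EW^{1/2}\preceq Y^{-1/2}N^{-1}BN^{-H}Y^{-1/2}$. The right side has the eigenvalues of $B\Omega^{-1}$. Also $b_i/y_i=w_i/(1+k_i)$. It therefore suffices to prove

$$\mathrm{tr}(B\Omega^{-1})\le\sum_i\frac{b_i}{y_i}\quad\text{(MSE)},\qquad\ln\frac{|\Omega+B|}{|\Omega|}\le\sum_i\ln\Big(1+\frac{b_i}{y_i}\Big)\quad\text{(MI)}.\tag{8}$$

For each $j$, expanding $(N-y_jY^{-1})Y(N-y_jY^{-1})^H\succeq0$ gives

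$$\Omega\succeq2y_jI-y_j^2Y^{-1}.\tag{9}$$

For the MSE, (4) gives $y_i=(\nu t_i)^{-1/2}$, so (b) implies $y_j\le2y_i$ for all $i,j$. Then (9) yields $\Omega\succeq y_je_je_j^H$. Hence $(\Omega^{-1})_{jj}\le1/y_j$, which proves (8).

For the MI, (4) gives $y_i(y_i+b_i)=1/(\nu s_i)$, so (b) implies $y_j(y_j+b_j)\le4y_i(y_i+b_i)$. We claim that

$$2y_j-y_j^2/y_i+b_i\ge0\quad\text{whenever }b_i\le b_j.\tag{10}$$

This is clear if $y_j\le2y_i$. Otherwise,

$$b_i(4y_i-y_j)\ge(y_j-2y_i)(y_j+2y_i)>0,$$

so $4y_i>y_j$. In addition,

$$y_i(y_j+2y_i)-y_j(4y_i-y_j)=(y_j-y_i)(y_j-2y_i)>0.$$

Together these give $y_ib_i\ge y_j(y_j-2y_i)$, which is (10).

For $\tau>0$, let $B_\tau=\mathrm{diag}(\min\{b_i,\tau\})$ and $\mathcal J=\{j:b_j>\tau\}$. Let $B'$ be $B$ with its entries in $\mathcal J$ set to zero, and let $Z$ be the Schur complement of $\Omega+B'$ onto the coordinates $\mathcal J$. Except at finitely many $\tau$,

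$$\frac{d}{d\tau}\ln|\Omega+B_\tau|=\mathrm{tr}(Z+\tau I)^{-1}.$$

Fix $j\in\mathcal J$. By (9) and (10), $\Omega+B'$ dominates a diagonal matrix whose entries outside $\mathcal J$ are nonnegative. Hence

$$Z\succeq\mathrm{diag}(2y_j-y_j^2/y_l)_{l\in\mathcal J}.$$

The entries with $y_l\ge y_j$ are at least $y_j$. So if $y_j$ is the $k$th largest of $(y_l)_{l\in\mathcal J}$, then $\lambda_k(Z)\ge y_j$. As $j$ was arbitrary,

$$\mathrm{tr}(Z+\tau I)^{-1}\le\sum_{j\in\mathcal J}(y_j+\tau)^{-1}.$$

Integrating over $0<\tau<\max_ib_i$ proves (8).

*Sharpness.* The "if" parts follow because $m\le n$. If $\epsilon h_1>h_n^2$, then (7) holds for the pair $(1,n)$ once $w_n/w_1$ is small enough. If $w_1>4w_n$, fix $g_1$ and let $\epsilon\to\infty$ and $g_n\to0$. The left side of (7) for that pair, divided by $\epsilon$, tends to $g_1(\sqrt{w_1}-2\sqrt{w_n})>0$. Proposition 1 applies in both cases. ■

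The theorem has two practical consequences.

- Since $t_1<1$, the MSE design of [7] is optimal for every $\epsilon$ whenever each active first-hop mode has SNR $s_i\ge1/3$. The MI condition (b) instead limits the spread of these SNRs to about 6 dB.
- The condition $\epsilon h_1\le h_n^2$ survives source precoding, which can only reduce $n$. Under it, the jointly optimal source precoder for the degraded second hop, followed by water-filling at the relay, is also jointly optimal in the worst case.

## IV. Worst-Case Optimal Precoding Without a Saddle Point

### A. Two Usable Modes

For $n=2$, the cost is $J=\ln(1+\ell/d)$ for the MI and $J=\ell/d$ for the MSE, where

$$\ell=w_1(1+K_{22})+w_2(1+K_{11})+\chi,\qquad d=1+K_{11}+K_{22}+|K|.\tag{11}$$

Here $\chi=s_1s_2$ for the MI and $\chi=0$ for the MSE.

For $X=\mathrm{diag}(\sqrt{p_1},\sqrt{p_2})$, the errors (5) give $\ell=\ell_0+\ell_1z$ and $d=d_0+d_1z+d_2z^2$, with

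$$\begin{aligned}\ell_0&=w_1(1+k_2)+w_2(1+k_1)+\chi,&\ell_1&=2(w_1p_2h_2+w_2p_1h_1),\\ d_0&=(1+k_1)(1+k_2),&d_1&=2\big(p_1h_1+p_2h_2+p_1p_2g_1g_2(h_1+h_2)\big),\\ d_2&=p_1p_2(h_1+h_2)^2.\end{aligned}$$

*Theorem 2:* Let $n=2$, with either metric.

1. For every unitarily invariant norm, an ordered eigenmode precoder solves (3).
2. For the spectral norm, a worst channel for $\mathrm{diag}(\sqrt{p_1},\sqrt{p_2})$ is given by (5), with $z=0$ if $\ell_1d_0\le\ell_0d_1$, and otherwise with

$$z=\min\Bigg\{2\epsilon,\ \sqrt{\frac{\ell_0^2}{\ell_1^2}+\frac{\ell_1d_0-\ell_0d_1}{\ell_1d_2}}-\frac{\ell_0}{\ell_1}\Bigg\}.$$

3. For the spectral norm, a saddle point exists if and only if $\ell_1d_0\le\ell_0d_1$ at the water-filling powers.

*Proof:* See Appendix IV. ■

For the spectral norm, (3) thus becomes the minimization of an explicit function of $p_1\in[0,P]$. Part 1 includes Frobenius and nuclear norm errors. No node is restricted to two antennas, since only $n$ matters.

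### B. Three or More Usable Modes

Let $R=(\Sigma^2-\epsilon^2I)^{-1/2}=\mathrm{diag}(R_i)$. We need a form of the classical fact that inversion maps matrix balls to matrix balls.

*Lemma 3:* The inverses of the admissible channels are exactly the matrices $R(\Sigma+\epsilon U)R$ with $U$ a contraction.

*Proof:* With $L=H^{-1}$, admissibility means $(I-\Sigma L)^H(I-\Sigma L)\preceq\epsilon^2L^HL$. Any $L$ satisfying this inequality is invertible. Completing the square turns it into

$$(R^{-1}L-R\Sigma)^H(R^{-1}L-R\Sigma)\preceq\epsilon^2R^2,$$

that is, $R^{-1}L-R\Sigma=\epsilon UR$ for a contraction $U$. ■

Consequently,

$$\Psi(X)=\max_{U\text{ contraction}}\|M^{1/2}R(\Sigma+\epsilon U)R\|_F^2.\tag{12}$$

*Theorem 3:* For either metric and each $n\ge3$, there is a system with $n$ usable modes in which, for all sufficiently large $P$, no ordered eigenmode precoder solves (3). For each $n\ge4$, there is such a system in which no eigenmode precoder solves (3).

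*Proof:* See Appendix V. ■

In these systems, the worst error uses a weak mode to disturb the dominant stream. By spreading the second stream over two weak modes, the relay removes the most damaging direction at a smaller cost than any single mode allows.

The next result limits what such spreading can gain. Define the convex function

$$\bar\Psi(p)=\sum_i\frac{w_i}{p_i}R_i^4(h_i^2+2\epsilon h_i)+\epsilon^2\max_\pi\sum_i\frac{w_i}{p_i}R_i^2R_{\pi(i)}^2,$$

where $\pi$ ranges over permutations. The maximum is found by sorting.

*Theorem 4:* For either metric and any $n$, let $p^*$ minimize $\bar\Psi$ over $p_i>0$ with $\sum_ip_i\le1$. Put $X_P=\mathrm{diag}(\sqrt{Pp_i^*})$. Then $\bar J(X_P)\le3\kappa/(2P)$ for every $P$, whereas $PJ^*\to\kappa$. Hence, for each $c>3/2$ and all large $P$, $X_{cP}$ outperforms every precoder of power $P$ in the worst case.

*Proof:* The squared norm in (12) expands as

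$$\mathrm{tr}(M\Sigma^2R^4)+2\epsilon\,\mathrm{Re}\,\mathrm{tr}(MRUR^3\Sigma)+\epsilon^2\mathrm{tr}(RMR\,UR^2U^H).\tag{13}$$

For $M=\mathrm{diag}(w_i/p_i)$, this is at most $\bar\Psi(p)$, by $|U_{ii}|\le1$ and Fact 1 of Appendix I. Thus $\bar J(X_P)\le\bar\Psi(p^*)/P$.

Now let $X$ attain $\kappa$ with $\|X\|_F=1$, and set $p_i=w_i/\mu_i$. This allocation is feasible by (6). Choose a unitary $U$ that maximizes the last term of (13), with its sign chosen to make the middle term nonnegative. Both $R_i$ and $h_i^2R_i^4$ are nondecreasing in $i$, so Facts 1 and 2 give

$$\begin{aligned}\kappa&\ge\mathrm{tr}(M\Sigma^2R^4)+\epsilon^2\sum_i\lambda_i(RMR)\lambda_i(R^2)\\&\ge\sum_i\mu_ih_i^2R_i^4+\epsilon^2\max_\pi\sum_i\mu_iR_i^2R_{\pi(i)}^2.\end{aligned}$$

The remaining part of $\bar\Psi(p)$ satisfies

$$2\epsilon\sum_i\mu_ih_iR_i^4\le\frac12\sum_i\mu_i(h_i+\epsilon)^2R_i^4=\frac12\sum_i\frac{\mu_i}{g_i^2}\le\frac12\mathrm{tr}(MG^{-2})\le\frac\kappa2 .$$

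Therefore $\bar\Psi(p^*)\le3\kappa/2$. Lemma 2 gives the rest. ■

## V. Numerical Results

The examples below can be checked by hand from (4), (5) and (11).

### A. Counterexamples to the Saddle Point Theorems

Take $\Sigma=\mathrm{diag}(113,14)$ and $\epsilon=13$, so $G=\mathrm{diag}(100,1)$. The error

$$\Delta=\begin{bmatrix}-12&5\\-5&-12\end{bmatrix}$$

has norm 13 and corresponds to $z=1$.

- For the MI, let $(s_1,s_2)=(30000,1)$ and $P=3.9999$. Water-filling gives $p=(2.9999,1)$.
- For the MSE, let $(t_1,t_2)=(1/2,1/20000)$ and $P=2.9999$. Water-filling gives $p=(1.9999,1)$.

| | MI (bits) | MSE cost $J$ |
|---|---|---|
| Worst case claimed in [7] for $X^w$ | 7.14 | $5.00\times10^{-5}$ |
| $X^w$ under the error above | 6.62 | $12.97\times10^{-5}$ |
| True worst case with all power on mode 1 | 7.03 | $6.67\times10^{-5}$ |

The last row uses $\|He_1\|\ge g_1$. Under both metrics, $X^w$ misses its claimed guarantee and is beaten by beamforming.

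### B. An Unbounded Loss

Let $(g_1,g_2)=(q,1)$, $\epsilon=q$, $(s_1,s_2)=(3q^2,1)$ and $P=4-q^{-2}$, with $q\to\infty$. MI water-filling gives $p=(3-q^{-2},1)$.

At $z=1$ we have $\ell\sim6q^3$ and $d\sim51q^2$, so $2^{2\mathrm{MI}}\sim51q$. Beamforming guarantees $2^{2\mathrm{MI}}\sim12q^2/7$. Asymptotically, the design of [7] therefore guarantees at most half of the achievable worst-case rate.

## VI. Conclusions

The worst-case AF relay problems need not have saddle points. They do have one if $\epsilon h_1\le h_n^2$ or $w_1\le4w_n$, and neither threshold can be relaxed on its own. Ordered eigenmode transmission is optimal for all channels exactly when at most two modes are usable. With more modes, a suitable power allocation loses at most $10\log_{10}(3/2)\approx1.76$ dB in the high-power limit.

Several questions remain. For $n\ge3$ we have not found the exact optimum outside the conditions of Theorem 1. For $n=3$ we do not know whether some reordered eigenmode precoder is always optimal. We also do not know whether the factor $3/2$ is the best possible, or whether a similar power guarantee holds at finite power.

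## Appendix I: Standard Inequalities

*Fact 1 ([13]):* For Hermitian $A$ and $B$,

$$\sum_i\lambda_i(A)\lambda_{n+1-i}(B)\le\mathrm{tr}(AB)\le\sum_i\lambda_i(A)\lambda_i(B).$$

Equality on the left requires one unitary matrix that diagonalizes $A$ in decreasing order and $B$ in increasing order.

*Fact 2 (Gelfand–Naimark, [14, Ch. III]):* For $A,B\succ0$, the eigenvalues of $B^{1/2}AB^{1/2}$ log-majorize, and hence weakly majorize, the numbers $\lambda_i(A)\lambda_{n+1-i}(B)$.

*Fact 3 (Ky Fan, [14, Ch. IV]):* If the singular values of $A$ are weakly majorized by those of $B$, then $\|A\|\le\|B\|$ for every unitarily invariant norm.

*Fact 4 (Danskin, [15]):* Suppose $\phi(\delta,U)$ and $\partial_\delta\phi$ are jointly continuous and $U$ ranges over a compact set. The right derivative of $\max_U\phi$ at $\delta=0$ is the maximum of $\partial_\delta\phi(0,U)$ over the maximizers of $\phi(0,\cdot)$.

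## Appendix II: Proof of Lemma 1

Let $H_m$ be the leading $m\times m$ block of an admissible $H$. It is admissible in the smaller system, and the nonzero block of $K$ for $Y\oplus0$ dominates $Y^HH_m^HH_mY$. Equality holds for errors supported on that block. This proves the second assertion.

For the first assertion, we reduce the rank of $X$ in two steps, neither of which increases the power or $\bar J$.

- Set the rows after the $r$th to zero, obtaining $X'$. If $H$ is admissible, so is $H_r\oplus0$, and $J(X',H)\le J(X,H_r\oplus0)$.
- Set the columns with $s_i=0$ to zero. The cost depends only on the block of $E$ indexed by $s_i>0$. By the Schur complement formula, that block can only decrease.

We may thus write $X=VYZ^H$, where $V$ and $Z$ have $n$ orthonormal columns. Absorbing unitary factors into $Y$, we arrange that

$$\Sigma V=Q\,\mathrm{diag}(h_i'),\qquad Z^HTZ=\mathrm{diag}(t_i'),$$

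where $Q$ has orthonormal columns and both sequences are decreasing. By interlacing, $h_i'\le h_i$ and $t_i'\le t_i$.

Let $H_n=\Sigma_n+\Delta_n$ be admissible in the $n\times n$ system, and put $\Gamma=\mathrm{diag}(h_i'/h_i)$. Then $H'=\Sigma+Q\Gamma\Delta_nV^H$ is admissible, and $H'V=Q\Gamma H_n$. For the pair $(X,H')$ we therefore have $I-E=Z\Phi'Z^H$, where

$$\Phi'\preceq\Phi:=I-(I+Y^HH_n^HH_nY)^{-1}.$$

The costs (1) can be written as $\mathrm{tr}\,T-\mathrm{tr}(T(I-E))$ and $\ln|I+S|+\ln|I-T(I-E)|$. Replacing $\Phi'$ by $\Phi$ and $t_i'$ by $t_i$ cannot increase either expression. Hence $J(X,H')\ge J(Y\oplus0,\Sigma+(\Delta_n\oplus0))$. Maximizing over $\Delta_n$ completes the proof. ■

## Appendix III: Proofs of Lemma 2 and Proposition 1

*Lemma 2.* Full power is optimal by monotonicity. Fix $\|X\|_F=1$. By (1) and (2), $PJ(\sqrt PX,H)$ increases with $P$ to $\mathrm{tr}(WK^{-1})$, which is infinite if $X$ is singular. Thus the continuous functions $P\bar J(\sqrt PX)$ increase to $\Psi(X)$ on the compact unit sphere of $\mathcal C$. At the limit of their minima, their sublevel sets are nonempty, compact and nested. A common point attains $\kappa(\mathcal C)$ and proves convergence.

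The matrix $W^{-1/2}X^HXW^{-1/2}$ has eigenvalues $1/\mu_i$. Applying Fact 1 to this matrix and $W$ gives (6). ■

*Proposition 1.* Let $\kappa_0=(\sum_i\sqrt{w_i}/g_i)^2$. The allocation $p_i\propto\sqrt{w_i}/g_i$ shows that $PJ_0\le\kappa_0$. If saddle points exist for arbitrarily large $P$, then $\kappa\le\kappa_0$ by Lemma 2.

For $X$ attaining $\kappa$, (6), Fact 1 and the Cauchy–Schwarz inequality give

$$\kappa\ge\Big(\sum_i\frac{w_i}{\mu_i}\Big)\mathrm{tr}(MG^{-2})\ge\Big(\sum_i\frac{w_i}{\mu_i}\Big)\Big(\sum_i\frac{\mu_i}{g_i^2}\Big)\ge\kappa_0 .$$

Equality must hold throughout. Hence $\mu_i\propto\sqrt{w_i}g_i$ and $\Psi(X)=\mathrm{tr}(MG^{-2})$. Moreover, a unitary matrix commuting with $\Sigma$ takes $M$ to $\mathrm{diag}(\mu_i)$. Conjugation by it preserves admissibility, so $H=G$ maximizes $\sum_l\mu_l[(H^HH)^{-1}]_{ll}$.

Along the family (5), the terms $i$ and $j$ of this sum equal

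$$\frac{\mu_i(g_j^2+2h_jz)+\mu_j(g_i^2+2h_iz)}{\big(g_ig_j+(h_i+h_j)z\big)^2},$$

and the other terms are constant. The derivative at $z=0$ is a positive multiple of

$$\mu_ig_j(\epsilon h_i-h_j^2)+\mu_jg_i(\epsilon h_j-h_i^2).$$

This is positive by (7), a contradiction. ■

## Appendix IV: Proof of Theorem 2

Write $A=H^HH$. For diagonal $X$, a worst channel can be taken real. Indeed, conjugating $H$ by a diagonal unitary makes $A$ real without changing the cost or admissibility. Then $\mathrm{Re}\,H$ is admissible by convexity of the norm, and $(\mathrm{Re}\,H)^T\mathrm{Re}\,H\preceq A$.

*Lemma 4:* Let $H$ be a real admissible $2\times2$ channel, for any unitarily invariant norm. Let $C$ be Hermitian with eigenvalues $c_1\le c_2$. Then some admissible $H'$, with $A'=H'^HH'$, satisfies

$$|A'|=|A|,\qquad\mathrm{tr}(CA')\ge c_1A_{11}+c_2A_{22}.$$

*Proof:* Every real $2\times2$ matrix has the form

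$$H(\varphi,\psi)=a\begin{bmatrix}\cos\varphi&-\sin\varphi\\\sin\varphi&\cos\varphi\end{bmatrix}+b\begin{bmatrix}\cos\psi&\sin\psi\\\sin\psi&-\cos\psi\end{bmatrix}$$

with amplitudes $a,b\ge0$ and angles $\varphi,\psi\in[-\pi,\pi]$. Its singular values are $a+b$ and $|a-b|$. For $0\le\tau\le1$, the two amplitudes of $H(\tau\varphi,\tau\psi)-\Sigma$ are

$$\big|ae^{\mathrm i\tau\varphi}-\tfrac12(h_1+h_2)\big|,\qquad\big|be^{\mathrm i\tau\psi}-\tfrac12(h_1-h_2)\big|.$$

Both are nondecreasing in $\tau$. The largest singular value is their sum, and the sum of the singular values is twice their maximum. By Fact 3, the whole path is admissible.

If $ab=0$, then $A$ is scalar and $H'=H$ works. Otherwise write $A=(a-b)^2I+4ab\,yy^H$, where $y$ is a unit vector with $|y_1|=\cos\vartheta$ and $\vartheta\in[0,\pi/2]$. At $\tau=0$ the corresponding vector is $e_1$. By continuity and conjugation by diagonal unitaries, every $y'=(\cos\vartheta',-e^{\mathrm i\omega}\sin\vartheta')^T$ with $0\le\vartheta'\le\vartheta$ arises from an admissible channel with the same $a,b$.

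Write a unit eigenvector for $c_1$ as $u=(\cos\xi,e^{\mathrm i\omega}\sin\xi)^T$ with $\xi\in[0,\pi/2]$. Choose $\vartheta'=\min\{\vartheta,\pi/2-\xi\}$. Then $|u^Hy'|=\cos(\xi+\vartheta')\le\cos\vartheta$. Hence $y'^HCy'\ge c_1|y_1|^2+c_2|y_2|^2$, which gives the claim. ■

*Part 1.* Take any $X=[x_1,x_2]$, and let $q_i=\|x_i\|^2$ and $\zeta=|X^HX|\le q_1q_2$. Choose $\rho>\max_H\ell/d$ with $\rho\notin\{w_1,w_2\}$. Put

$$\alpha=w_2-\rho\le\beta=w_1-\rho,\qquad C=\alpha x_1x_1^H+\beta x_2x_2^H.$$

By (11), every admissible channel satisfies

$$\ell-\rho d=w_1+w_2+\chi-\rho+\mathrm{tr}(CA)-\rho\zeta|A|<0.\tag{14}$$

The eigenvalues $c_1\le c_2$ of $C$ have sum $\alpha q_1+\beta q_2$ and product $\alpha\beta\zeta$. Define $p_1=c_1/\alpha$ and $p_2=c_2/\beta$. These are nonnegative in each of the three sign cases for $\alpha\le\beta$. They satisfy $p_1p_2=\zeta$ and

$$p_1+p_2-q_1-q_2=\frac{(c_1-\alpha q_1)(\beta-\alpha)}{\alpha\beta}.$$

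If $\alpha\beta>0$, then $(\alpha q_1-c_1)(\alpha q_1-c_2)=\alpha\beta(\zeta-q_1q_2)\le0$, so $c_1\le\alpha q_1$. If $\alpha<0<\beta$, then $C\succeq\alpha x_1x_1^H$, so $c_1\ge\alpha q_1$. In both cases $p_1+p_2\le q_1+q_2$.

For $X^\circ=\mathrm{diag}(\sqrt{p_1},\sqrt{p_2})$, the expression in (14) has the same $\zeta$, with $C$ replaced by $\mathrm{diag}(c_1,c_2)$. If it were nonnegative at a real admissible channel, Lemma 4 would contradict (14). Hence the worst value of $\ell/d$ for $X^\circ$ is below $\rho$.

Let $\rho$ decrease to the worst value for $X$. By compactness, some diagonal precoder uses no more power than $X$ and has no larger worst-case cost.

*Part 2.* Assume $p_1p_2>0$; the other cases follow by continuity. Let $H_*$ be a real worst channel. The cost is convex in $A$, and its gradient at $A_*=H_*^TH_*$ is $-Z$ for a real $Z\succ0$. Therefore any admissible channel with $\mathrm{tr}(ZA)\le\mathrm{tr}(ZA_*)$ is also a worst channel.

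Take the polar decomposition $\Sigma Z=UN$. Since $|\Sigma Z|>0$, the matrix $U$ is a rotation. Operator monotonicity of the square root gives $N=(Z\Sigma^2Z)^{1/2}\succeq\epsilon Z$. For a real contraction $V$, set $f(V)=\mathrm{tr}\big(Z(\Sigma-\epsilon V)^T(\Sigma-\epsilon V)\big)$. Then

$$f(V)-f(U)=2\epsilon\,\mathrm{tr}\big((I-V^TU)(N-\epsilon Z)\big)+\epsilon^2\mathrm{tr}\big((V-U)Z(V-U)^T\big)\ge0.$$

Thus $\Sigma-\epsilon U$ is a worst channel, and it belongs to the family (5).

The derivative of $\ell/d$ with respect to $z$ has the sign of

$$\ell_1d_0-\ell_0d_1-2\ell_0d_2z-\ell_1d_2z^2 .$$

This is decreasing for $z\ge0$, which gives the stated maximizer. If $p_1p_2=0$, substitution shows that $\ell_1d_0\le\ell_0d_1$, so the formula never divides by zero.

*Part 3.* If the inequality holds at the water-filling powers, then $G$ is a worst channel for $X^w$, giving a saddle point. Conversely, suppose $J^*=J_0$. The optimal diagonal precoder from Part 1 also minimizes $J(\cdot,G)$, so it has the water-filling powers. Then $z=0$ must maximize $\ell/d$, which forces the inequality. ■

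## Appendix V: Proof of Theorem 3

By Lemma 2, it suffices to make $\kappa$ smaller than $\kappa(\mathcal C)$ for the relevant class $\mathcal C$. For small $\delta,\eta>0$, choose

$$\epsilon=1,\qquad h_1=2,\qquad h_i^2=1+\eta/b_i\quad(i\ge2),$$

$$(b_2,\dots,b_n)=(1-\delta,1,\dots,1,1+\delta),\qquad w=(192/\eta,\,1,\,\eta^2,\dots,\eta^2).$$

Both quantities being compared scale linearly with $w$. We may therefore rescale $w$ below one when it represents $T$. Note that $R_1^2=1/3$ and $R_i^2=b_i/\eta$ for $i\ge2$.

*Eigenmode precoders.* Suppose streams 1 and 2 use modes $i$ and $j$, with powers $p_1$ and $p_2$. If $i\ne1$, the channel $G$ gives

$$\eta^2\|X\|_F^2\Psi(X)\ge\eta^2w_1/g_i^2\ge768b_i^2/\eta,$$

which diverges as $\eta\to0$.

If $i=1$, choose $k\notin\{1,j\}$ and let $U$ in (12) exchange coordinates 1 and $k$. This gives $\eta^2\Psi(X)\ge64b_k/p_1+4b_j^2/p_2$. By the Cauchy–Schwarz inequality,

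$$\eta^2\|X\|_F^2\Psi(X)\ge\big(8\sqrt{b_k}+2b_j\big)^2.$$

If $j<n$, take $k=n$. If $j=n\ge4$, take $k=3$. In both cases the right side is at least $(10+2\delta-\delta^2)^2$. These cases cover all ordered precoders for $n\ge3$ and all eigenmode precoders for $n\ge4$. For small $\eta$, therefore,

$$\eta^2\kappa(\mathcal C)\ge(10+2\delta-\delta^2)^2.\tag{15}$$

*A better precoder.* Let $f=(e_2+e_n)/\sqrt2$, and complete $e_1,f$ to an orthonormal basis with $f_3,\dots,f_n$. Take

$$X=[\sqrt8\,e_1,\ \sqrt2\,f,\ \sqrt\eta\,f_3,\dots,\sqrt\eta\,f_n].$$

Its power is $10+(n-2)\eta$, and

$$M=\frac{24}\eta e_1e_1^H+\frac12ff^H+\eta\sum_{i\ge3}f_if_i^H.$$

Put $B=\mathrm{diag}(0,b_2,\dots,b_n)$, so that $\sqrt\eta R\to B^{1/2}$ as $\eta\to0$. Replace $U$ by $U^H$ in (12). Convergence is uniform in $U$, so $\eta^2\Psi(X)$ tends to

$$F(\delta)=\max_{U\text{ contraction}}\Big\{8\|B^{1/2}Ue_1\|^2+\tfrac12\|B^{1/2}(I+U)B^{1/2}f\|^2\Big\}.$$

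At $\delta=0$, $B$ is the projector onto $e_1^\perp$, and $F(0)=8+2=10$. The maximizers are exactly the contractions for which $Uf=f$ and $u=Ue_1$ is a unit vector orthogonal to $e_1$. They exist because $n\ge3$.

A contraction that fixes $f$ also satisfies $U^Hf=f$. Hence $f^Hu=0$, and so $|u_2|=|u_n|$. Let $D=e_ne_n^H-e_2e_2^H$. At every maximizer, the derivative of the expression in braces with respect to $\delta$ is

$$8u^HDu+4f^HDf=0.$$

Fact 4 gives $F(\delta)=10+o(\delta)$. Thus

$$\limsup_{\eta\to0}\eta^2\kappa\le100+o(\delta).$$

The bound in (15) is $100+40\delta+O(\delta^2)$. Choosing first $\delta$ and then $\eta$ small enough gives $\kappa<\kappa(\mathcal C)$. ■
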